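# The cost of entropy-based convergence analysis for log-concave targets in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kullback divergence between the marginal of a Markov Chain Monte Carlo (MCMC) algorithm and its target is a natural convergence criterion, but its estimates deteriorate in high dimension. We determine the worst-case cost of estimating it for the Langevin diffusion, when the Hessian of the potential lies between $I$ and $\kappa I$, for any fixed $\kappa>1$.

At time $s$ after the chains have entered a ball of radius $O(\sqrt d)$, the divergence is known to be $O(B)$, where $B=de^{-2s}$. For a centered Gaussian start with a specified polynomially large variance, and for $C\log d\le B\le cd$, we prove that $\exp(\Theta(B))$ evaluations of the target and its gradient are necessary and sufficient. The lower bound holds with a known normalizing constant, with exact draws, and for potentials that equal the standard Gaussian one on the ball of radius $2\sqrt d$. For large $\kappa$ and $\eta<1$, even $\exp(d^\eta)$ evaluations leave the convergence time undetermined within a factor of order $\kappa$, which is what theory gives without simulation.

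In contrast, for potentials that are Gaussian on that ball and chains started from a point, polynomially many parallel chains suffice whenever $B\le d^\eta$.

**keywords.** Convergence diagnostics, entropy, Kullback divergence, Langevin algorithm, log-concave target, parallel chains, query complexity.

## 1 Introduction

An MCMC algorithm approaches its target density $f$ on $\mathbb R^d$ through successive marginals $p^t$, and its user must decide when $p^t$ is close enough to $f$. Theoretical bounds are often unavailable or pessimistic. Chauveau and Vandekerkhove (2020) therefore propose to simulate independent chains, preferably from a diffuse law $p^0$, and to estimate

$$\mathcal H(p^t)=\int p^t\log p^t,\qquad \mathcal K(p^t,f)=\mathcal H(p^t)-\int p^t\log f .$$

The curve $t\mapsto\mathcal K(p^t,f)$ then gives a convergence time and ranks competing samplers. They consider a benchmark situation **(S1)**, where $f$ is normalized and can be sampled exactly, and a practical situation **(S2)**, where $f$ is known up to a constant. Their main difficulty is a bias that grows with $d$.

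We ask whether any method can overcome this difficulty, even one that evaluates the target wherever it wishes. We study the question for a very well-behaved sampler, the Langevin diffusion

$$d\theta^t=-\nabla V(\theta^t)\,dt+\sqrt2\,dW_t,\qquad f\propto e^{-V},\qquad I\preceq\nabla^2V\preceq\kappa I. \tag{1}$$

Such targets are unimodal and can be sampled in polynomial time. We show that measuring convergence to them can nevertheless be exponentially expensive, and we identify the exponent up to a constant factor. The lower bounds hold in (S1), while the matching upper bound uses only $\nabla V$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the lower bounds, and Section 5 an estimate that attains them. Section 6 shows that a Dirac start can reduce the cost from exponential to polynomial. Two technical proofs are given in the Appendix.

## 2 Problem review and objectives

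Earlier work falls into three groups.

**Estimates from the positions of the chains.** Chauveau and Vandekerkhove (2013, 2020) use kernel and nearest neighbor estimates, including the two-sample estimate of Wang et al. (2009), and then projections on principal components. For arbitrary distributions, a birthday argument limits what samples can reveal about a Kullback divergence (McAllester and Stratos, 2020). That argument does not say whether a standard sampler on a convex potential ever produces such distributions.

**Bounds that use the kernel.** Couplings give computable upper bounds on the distance to stationarity (Biswas et al., 2019; Corenflos and Dau, 2025). So do weights on auxiliary trajectories (Cusumano-Towner and Mansinghka, 2017). An upper bound alone does not locate the convergence time or rank two samplers.

**Hardness for general chains.** The closest result is that of Bhatnagar et al. (2011). For a rapidly mixing chain specified by a circuit, deciding whether it has converged from a given state is hard for the class Statistical Zero Knowledge. There the transition rule is built to encode a hard problem. Here the rule is (1), and only a well-conditioned convex potential can be chosen.

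The present work has three objectives.

1. To determine the cost of estimating $\mathcal K(p^t,f)$ from a diffuse start. It is exponential in the a priori bound on this quantity (Theorems 1 and 3).
2. To deduce what simulation can say about convergence times and rankings (Theorem 2 and Corollary 1).
3. To isolate the role of the diffuse start, a standard recommendation since Gelman and Rubin (1992). On the class of targets of Theorem 1, a Dirac start makes the cost polynomial (Theorem 4).

## 3 Kullback estimation in Langevin context

Let $\mathcal V_d(\kappa)$ be the set of $C^2$ potentials satisfying (1), with $V(0)=0$ and $\nabla V(0)=0$. Let $\mathcal G_d(\kappa)$ be the subset of those with

$$V(x)=|x|^2/2\quad\text{for }|x|\le2\sqrt d .$$

For $V\in\mathcal G_d(\kappa)$, the target is within $e^{-cd}$ of the standard Gaussian density $\gamma$ in total variation.

We write $P_s$ for the kernel of (1) and $\mathcal W$ for the quadratic Wasserstein distance. The function $t\mapsto \mathcal K(p^t,f)$ is nonincreasing, and we set

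$$t_{\rm conv}=\inf\{t:\mathcal K(p^t,f)\le1/10\}.$$

Positive constants $c,C$ depend only on the fixed parameters of each statement and may change from line to line. The dimension is always large enough in terms of these parameters.

### 3.1 Standard facts

The following hold for $V\in\mathcal V_d(\kappa)$.

**(F1)** Two solutions of (1) driven by the same noise approach each other at rate at least $e^{-t}$. The laws $f$ and $P_t(x,\cdot)$ satisfy the Poincaré, log-Sobolev and concentration inequalities with the constants of $\gamma$, and

$$\mathcal W^2(p,f)\le2\mathcal K(p,f)\le\int|\nabla\log(p/f)|^2\,p$$

(Bakry et al., 2014). Since $V(x)-|x|^2/2$ is nondecreasing along rays, $|x|$ is stochastically smaller under $f$ than under $\gamma$. In particular $\mathbb E|\theta^t|^4\le C(\mathbb E|\theta^0|^4+d^2)$.

**(F2)** The dimension-free Harnack inequalities (Wang, 1997; see Altschuler and Chewi, 2025, for this form) read

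$$\mathcal K(\mu P_s,f)\le\frac{\mathcal W^2(\mu,f)}{2(e^{2s}-1)},\qquad \int\frac{P_s(x,y)^2}{P_s(x',y)}\,dy\le\exp\Big(\frac{|x-x'|^2}{e^{2s}-1}\Big).$$

Averaging the second over $x\sim\mu$ and $x'\sim f$, by joint convexity, gives for $s\ge2$

$$\int\frac{(\mu P_s)^2}{f}\le\int\exp\big(Ce^{-2s}(|x|^2+d)\big)\,\mu(dx). \tag{2}$$

**(F3)** A standard Ornstein-Uhlenbeck (OU) process in $\mathbb R^d$, stationary or started at $0$, stays in the ball of radius $\frac32\sqrt d$ during a time $O(\log d)$, except with probability $e^{-cd}$. This follows from chi-square tail bounds on a fine grid.

### 3.2 Criteria and their cost

The first phase of convergence is visible from the norms of the chains. We suppose that it is over at a known time $T$.

**Assumption (E).** For a constant $A\ge1$, $\ \mathbb E\big[|\theta^T|^2\,\mathbb I_{|\theta^T|^2>Ad}\big]\le1/d$.

Under (E), fact (F2) gives the *a priori bound*

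$$\mathcal K(p^{T+s},f)\le CB,\qquad B:=de^{-2s},\quad s\ge2. \tag{3}$$

A *criterion* is a randomized procedure that knows all the parameters, including $p^0$, $T$ and $s$, and learns about $V$ through adaptive queries. A query returns $V(x)$ and $\nabla V(x)$ at a chosen point. The *cost* is the maximal number of queries.

In the lower bounds, computation is free and the normalizing constant is given. A query may also return all derivatives of $V$ at a point, or an exact draw from $f$.

## 4 Tail perturbations and lower bounds

Fix $\kappa>1$, let $d=2n$ be even, and take

$$p^0=\mathcal N(0,R^2I),\qquad R=d^{\,16+32/(\kappa-1)}. \tag{4}$$

The constant $A$ and the time $T=\frac{32}{\kappa-1}\log d+O(1)$ are chosen in Appendix A.1. They do not depend on $V$.

**Theorem 1.** *Let $p^0$ be given by (4), and let $C\log d\le B\le cd$. Suppose that a criterion estimates $\mathcal K(p^{T+s},f)$ within $cB$, with probability at least $2/3$, for every $V\in\mathcal G_d(\kappa)$ satisfying (E). Then its cost is at least $e^{cB}$.*

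**Theorem 2.** *Let $p^0$ be given by (4), and let $0<\eta<1$. No criterion of cost at most $\exp(d^\eta)$ solves either of the following problems with probability at least $2/3$ on every instance.*

*(a) For $\eta<1/2$ and $V\in\mathcal G_d(\kappa)$, decide between*
$$t_{\rm conv}\le T+\tfrac14\log d+C\qquad\text{and}\qquad t_{\rm conv}\ge T+\tfrac{1-\eta}2\log d-C .$$

*(b) For $\kappa>1+68/(1-\eta)$ and $V\in\mathcal V_d(\kappa)$, decide between*
$$t_{\rm conv}\le\tfrac{34}{\kappa-1}\log d\qquad\text{and}\qquad t_{\rm conv}\ge\tfrac{1-\eta}2\log d .$$

The ratio in (b) has the best possible order in $\kappa$. Indeed, Itô's formula gives $\mathbb E|\theta^t|^2\ge R^2de^{-2\kappa t}$. Hence (F1) and (F2) give, for every $V\in\mathcal V_d(\kappa)$,

$$\kappa^{-1}\log R-C\le t_{\rm conv}\le\log(R\sqrt d)+C.$$

The ratio of these two bounds is less than $2\kappa$.

### 4.1 The targets

Write $x=(u,y)\in\mathbb R^n\times\mathbb R^n$. The signs of $u^0$ supply $n$ random bits. At first $u$ contracts more slowly than $y$. Once $u$ is much larger than $y$, a perturbation with small Hessian can push $y$ in a direction that is an arbitrary function of these bits. Afterwards $u$ contracts faster than $y$, and both blocks reach the bulk together.

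Set $\varepsilon=(\kappa-1)/4$, $\alpha_j=1+j\varepsilon$, and

$$\Lambda=d^{4/\varepsilon},\qquad\rho=\Lambda^{\alpha_3}\sqrt n,\qquad L=4\Lambda^{\alpha_2}\sqrt n,\qquad\ell=L\sqrt n .$$

Then $R=\Lambda^{2\alpha_2}=\Lambda^{\alpha_1+\alpha_3}$. We use two values of a core radius:

$$r_c=2\sqrt d+1\quad(\textit{Gaussian case}),\qquad r_c=\sqrt n-n^{1/4}\quad(\textit{stiff case}).$$

Let $\psi_1,\psi_2$ be smooth and equal to $r^2/2$ on $[0,r_c-1]$, with

$$\psi_1''=\alpha_3\ \text{on }[r_c,\rho],\qquad\psi_1''=\alpha_1\ \text{on }[\rho+1,\infty),\qquad\psi_2''=\alpha_2\ \text{on }[r_c,\infty).$$

On the remaining unit intervals, $\psi_i''$ is monotone and $|\psi_i'''|\le C$. Put $V_0(u,y)=\psi_1(|u|)+\psi_2(|y|)$ and $f_0\propto e^{-V_0}$.

Fix smooth functions $\chi_0,\zeta$ with values in $[0,1]$. The first vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. The second is supported in $[1,4]$ and equals $1$ on $[2,3]$. Let $\chi(u)=\prod_i\chi_0(|u_i|/\ell)$. For a family $S=(S_\sigma)_{\sigma\in\{-1,1\}^n}$ of unit vectors of $\mathbb R^n$, define

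$$V_S=V_0-\varphi_S,\qquad\varphi_S(u,y)=\delta L\,\chi(u)\,\zeta(|y|/L)\,\langle S_{\operatorname{sgn}u},y\rangle. \tag{5}$$

This function is smooth, because $\chi$ vanishes near the coordinate hyperplanes. Up to absolute constants, $|\nabla\chi|$ is at most $\sqrt n/\ell=1/L$, and $\|\nabla^2\chi\|$ is at most $n/\ell^2=1/L^2$. We can therefore fix $\delta=\delta(\kappa)>0$ such that

$$|\nabla\varphi_S|\le L/16,\qquad\|\nabla^2\varphi_S\|\le\varepsilon/2. \tag{6}$$

The eigenvalues of $\nabla^2V_0$ are the numbers $\psi_i''(r)$ and $\psi_i'(r)/r$, which lie in $[1,\alpha_3]$. On the support of $\varphi_S$, both radii are at least $L\gg r_c$, so these eigenvalues are at least $\alpha_1-o(1)$. Thus $V_S\in\mathcal V_d(\kappa)$, and $V_S\in\mathcal G_d(\kappa)$ in the Gaussian case.

**Proposition 1.** *There are constants $c_1,s_0>0$ such that the following hold for the potential $V_S$, the start (4) and each $s\in[s_0,\log d]$.*

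*(i) Assumption (E) holds for every $S$.*

*(ii) If $B\ge C\log d$ and $S$ takes at most $e^{c_1B}$ values, then*
$$\mathcal K(p^{T+s},f)\ge c_1B,\qquad\|p^{T+s}-f\|_{TV}=1-o(1).$$

*(iii) If the $S_\sigma$ are uniform on the sphere and pairwise independent, then with probability $1-o(1)$,*
$$\mathcal K(p^{T+s},f)\le Cde^{-2\omega s}+C/d,$$
*where $\omega=2$ in the Gaussian case and $\omega=2+\varepsilon$ in the stiff case.*

The proof is in Appendix A.

### 4.2 Proofs of Theorems 1 and 2

By symmetry in $u$ and rotation invariance in $y$, the integral of $e^{-V_S}$ over $\{\operatorname{sgn}u=\sigma\}$ depends neither on $\sigma$ nor on $S$. The normalizing constant thus carries no information.

A query at $(u,y)$ can be answered from the single vector $S_{\operatorname{sgn}u}$. An exact draw can be produced by choosing $\sigma$ uniformly and reading $S_\sigma$. A criterion of cost $q$ therefore reads at most $q$ entries of $S$.

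Let $M=\lfloor e^{c_1B}\rfloor$ and consider two priors.

- Under $\Pi_0$, the $S_\sigma$ are iid uniform on the sphere.
- Under $\Pi_1$, $S_\sigma=e_{J(\sigma)}$, where $e_1,\dots,e_M$ are iid uniform on the sphere and the $J(\sigma)$ are iid uniform on $\{1,\dots,M\}$.

Under $\Pi_1$, each new entry is a fresh uniform vector until an index is repeated. The laws of the output of the criterion under the two priors are consequently within

$$q^2/(2M) \tag{7}$$

in total variation.

*Theorem 1.* Take the Gaussian case. Under $\Pi_1$ the divergence is at least $c_1B$. Under $\Pi_0$, with probability $1-o(1)$, it is at most $CB^2/d+C/d$. This is less than $c_1B/3$ when $B\le cd$. An estimate within $c_1B/4$ separates the two cases, so (7) is at least $1/3-o(1)$. Hence $q\ge\sqrt M/2$. □

*Theorem 2.* Define $\Pi_1$ with $B=3d^\eta/c_1$, so that (7) tends to $0$. Under $\Pi_1$, part (ii) gives $t_{\rm conv}\ge T+\frac{1-\eta}2\log d-C$. Under $\Pi_0$, part (iii) gives, with probability $1-o(1)$,

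$$t_{\rm conv}\le T+\frac{\log d}{2\omega}+C .$$

The Gaussian case is (a). In the stiff case $1/(2\omega)=2/(\kappa+7)$, which gives (b). □

### 4.3 Rankings, Metropolis adjustment and explicit targets

**Corollary 1.** *Let $\eta<1/2$, and start from a centered Gaussian with the variance $R^2$ of (4).*

*(a) On $\mathbb R^d\times\mathbb R^d$, consider the two samplers obtained from (1) by doubling the speed of the first or of the second block. No criterion of cost $\exp(d^\eta)$ decides with probability $2/3$, on all of $\mathcal V_{2d}(\kappa)$, which one converges first. This remains true under the promise that their convergence times differ by at least $(\frac14-\frac\eta2)\log d-C$.*

*(b) Define the convergence time as the first time the total variation distance to $f$ is at most $1/2$. Then Theorem 2 holds for the unadjusted and the Metropolis-adjusted Langevin algorithms with step $h\le d^{-C}$, one iteration counting as time $h$.*

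*(c) Assume that there are two polynomial-time samplable, computationally indistinguishable laws on circuits with $n$ input bits, the first injective with probability $1-o(1)$ and the second taking at most $\exp(n^\eta)$ values. Then no polynomial-time algorithm solves the problems of Theorem 2, even when given a program that computes $V$ and $\nabla V$.*

The circuits in (c) are called lossy functions. They exist for every $\eta>0$ under the decisional Diffie-Hellman assumption (Peikert and Waters, 2011).

*Proof.* (a) Use the potential $V_S(x)+V_{S'}(x')$ in the Gaussian case, with $(S,S')$ drawn from $\Pi_0\otimes\Pi_1$ or from $\Pi_1\otimes\Pi_0$. By (7), the two outputs are within $q^2/M=o(1)$.

The divergences of the two blocks add. By (3) and part (iii), the sampler that accelerates the $\Pi_1$ block converges by time $T+\frac14\log d+C$, with probability $1-o(1)$. By part (ii), the other has not converged at time $T+\frac{1-\eta}2\log d-C$.

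(b) By Girsanov's formula, over a time $O(\log d)$ the Euler chain is within $d^C\sqrt h$ in total variation of the diffusion observed on the grid (see Dalalyan, 2017). The logarithm of the Metropolis ratio for a move $x\to x'$ is

$$V(x)-V(x')+\tfrac12\langle x'-x,\nabla V(x)+\nabla V(x')\rangle+\tfrac h4\big(|\nabla V(x)|^2-|\nabla V(x')|^2\big).$$

Since $\|\nabla^3V_S\|\le d^C$, its expected modulus along the Euler chain is at most $d^Ch^{3/2}$. The probability of any rejection is thus at most $d^C\sqrt h$. Both algorithms therefore have marginals uniformly within $o(1)$ of $p^t$. We conclude with part (ii), and with part (iii) and Pinsker's inequality.

(c) Set $S_\sigma=G(F(\sigma))$. Here $F$ is the circuit, and $G$ is a pairwise independent hash function followed by a sampler of the sphere with precision $2^{-d}$. In the lossy case part (ii) applies.

In the injective case, the $S_\sigma$ can be coupled within $2^{-d}$ of pairwise independent uniform vectors. This changes $\nabla V_S$ by at most $d^C2^{-d}$, hence $p^t$ and $f$ by at most as much in $\mathcal W$. Part (iii) is proved through a bound on $\mathcal W(p^t,f)$, so it still applies. Solving either problem would therefore distinguish the two laws. □

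**Remark.** Polylogarithmic dispersion already excludes polynomial cost on $\mathcal V_d(\kappa)$. Apply the construction in an even dimension $d'\asymp(\log d)^2$ dividing $d$, with $B=cd'$, and sum $d/d'$ copies of the same potential. Then $R$ is a power of $\log d$, and estimating the divergence within $cd$ costs at least $e^{cd'}/d$.

## 5 An estimate of optimal cost

**Theorem 3.** *Fix $\kappa,A,m$. Let $p^0$ be Gaussian or Dirac with $\mathbb E|\theta^0|^2\le d^m$, let $T\le d^m$, and let $B\le cd$. There is a criterion using at most $d^Ce^{CB}$ evaluations of $\nabla V$ that estimates $\mathcal K(p^{T+s},f)$ within $d^{-1/2}$, with probability at least $0.9$, for every $V\in\mathcal V_d(\kappa)$ satisfying (E).*

In the range of Theorem 1, the cost is therefore $\exp(\Theta(B))$ at every accuracy between $d^{-1/2}$ and $cB$. The estimate combines coupling by change of measure (Arnaudon et al., 2006) with weights on reversed trajectories, as in annealed importance sampling (Neal, 2001).

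*Proof.* If $s>\log d$, return $0$, which is accurate by (3). Assume $s\le\log d$.

*Truncation.* Write $p^T=(1-\pi)\mu+\pi\mu'$, where $\mu$ is the law of $\theta^T$ given $|\theta^T|^2\le Ad$. By (E), $\pi\le d^{-2}$ and $\pi\int|x|^2d\mu'\le1/d$.

The divergence of a mixture differs from the mixture of the divergences by at most the entropy of the weights. With (F2), this gives

$$|\mathcal K(p^{T+s},f)-\mathcal K(\mu P_s,f)|\le C/d .$$

*Weights.* Let $(Y_\tau)_{\tau\le s}$ be a stationary solution of (1) driven by $W$, and let $x\sim\mu$ be independent of it. Set $\Delta_0=x-Y_0$ and

$$\dot\Delta_\tau=\nabla V(Y_\tau)-\nabla V(Y_\tau+\Delta_\tau)\quad(\tau\le s-1),\qquad\Delta_\tau=(s-\tau)\Delta_{s-1}\quad(\tau\ge s-1).$$

The process $X=Y+\Delta$ starts at $x$, ends at $Y_s$, and solves

$$dX=-\nabla V(X)\,d\tau+\sqrt2\,(dW+v_\tau\,d\tau),$$

where

$$\sqrt2\,v_\tau=\big(\nabla V(X_\tau)-\nabla V(Y_\tau)-\Delta_{s-1}\big)\,\mathbb I_{\tau\ge s-1}.$$

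Strong convexity gives $|\Delta_{s-1}|\le e^{1-s}|x-Y_0|$, so $|v_\tau|\le Ce^{-s}|x-Y_0|$. Put

$$w=\exp\Big(-\int_0^sv\cdot dW-\frac12\int_0^s|v|^2d\tau\Big).$$

By Girsanov's theorem, under the measure with density $w$ the process $X$ is a Langevin diffusion started from $\mu$. Since $X_s=Y_s$,

$$\mathbb E[w\mid Y_s=y]=g(y):=\frac{\mu P_s(y)}{f(y)} .$$

Moreover, for $B\le cd$,

$$\mathbb Ew^4\le\mathbb E\exp\big(Ce^{-2s}|x-Y_0|^2\big)\le e^{CB}. \tag{8}$$

*The estimate.* By reversibility, given $Y_s=y$, the path $(Y_{s-\tau})_{\tau\le s}$ is a Langevin diffusion started at $y$. Draw $y_1,\dots,y_N$ from $f$. For each $y_i$, draw $N$ independent reversed paths and points $x$, and let $\hat g_i$ be the average of their weights. With $\Phi(a)=a\log a$, return

$$\hat{\mathcal K}=\frac1N\sum_{i=1}^N\Phi(\hat g_i).$$

We have $\mathcal K(\mu P_s,f)=\mathbb E_f\Phi(g)$. By (8), $\mathbb E_f\Phi(g)^2\le Ce^{CB}$ and $\mathbb E(\hat g_i-g(y_i))^2\le e^{CB}/N$. We also have

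$$|\Phi(a)-\Phi(a')|\le C|a-a'|^{1/2}+C|a-a'|(1+a+a').$$

Together these give $\mathbb E|\hat{\mathcal K}-\mathcal K(\mu P_s,f)|\le Ce^{CB}N^{-1/4}$. This is at most $1/d$ for some $N\le d^Ce^{CB}$.

*Discretization.* Take a grid of mesh at most $h$ containing $s-1$ and $s$. From the values of $Y$ on the grid, compute $\Delta$ by Euler's method, recover the increments of $W$ by freezing the drift, and replace the integrals by left-point sums.

We have $\mathbb E|Y_\tau-Y_{\tau'}|^2\le Cd|\tau-\tau'|$ and $e^{\kappa s}\le d^\kappa$. Gronwall's lemma therefore bounds the $L^2$ errors on $\Delta$ and $v$ by $d^C\sqrt h$. Each recovered increment has $L^2$ error at most $d^Ch^{3/2}$. By Itô's isometry and Cauchy-Schwarz, the $L^1$ error on $\log w$ is at most $d^C\sqrt h$.

Next, replace every diffusion by its Euler scheme. Draws from $\mu$ are obtained by rejection, and draws from $f$ by running from $0$ for a time $C\log(d/h)$. By Girsanov's formula and (F2), each replacement costs at most $d^Ch^{1/3}$ in total variation. There are $O(N^2)$ trajectories, so $h=(dN)^{-C}$ makes all these errors negligible. The total cost is $d^Ce^{CB}$. □

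## 6 Moments for Kullback estimation from a Dirac start

We return to the class of targets of Theorem 1 and change the initial law.

**Theorem 4.** *Fix $\kappa$, $A$ and $\eta\in(0,1)$. Let $V\in\mathcal G_d(\kappa)$, let $p^0$ be a Dirac mass, and assume (E). If $B\le d^\eta$, then $\mathcal K(p^{T+s},f)$ can be estimated within $d^{-1/2}$, with probability at least $0.9$, from the positions of $d^C$ independent chains at $d^C$ times. The estimate takes $d^C$ arithmetic operations.*

At $B=d^\eta$, the worst-case cost on $\mathcal G_d(\kappa)$ is $\exp(\Theta(d^\eta))$ from the start (4), whereas polynomially many chains suffice from a point. The reason is that the marginals now satisfy a dimension-free Poincaré inequality, to which the following lemma applies.

**Lemma 1.** *Let $X$ satisfy the Poincaré inequality with constant $1$, let $Z\sim\gamma$ be independent of $X$, and let $Y=aX+Z$ with $a>0$ and $a^2k\le1/2$. For every square integrable $\phi(X)$, there is a polynomial $Q$ of degree at most $k$ such that*
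$$\big\|\mathbb E[\phi(X)\mid Y]-Q(Y)\big\|_2\le(3a)^{k+1}\sqrt{(k+1)!}\ \|\phi(X)\|_2 .$$

The proof is in Appendix B. For strongly log-concave laws, dimension-free polynomial approximation is due to Bizeul and Klartag (2027); see also the preprint arXiv:2612.27425. The marginals of (1) need not be log-concave, which is why we use Lemma 1.

*Proof of Theorem 4.* As before, assume $s\le\log d$.

*Reduction to the OU process.* By (E) and concentration, $|\theta^T|\le2\sqrt{Ad}$ except with probability $e^{-cd}$. From time $T$ on, couple the chain with a stationary OU process driven by the same noise. On the event of (F3), that process also solves (1).

By contraction, there is a constant $c_0$ such that the chain stays in the ball of radius $2\sqrt d$ during $[T+c_0,T+c_0+\log d]$, except with probability $e^{-cd}$. Put $X=\theta^{T+c_0}$, and let $\nu_\tau$ be the law of $e^{-\tau}X+\sqrt{1-e^{-2\tau}}\,Z$. Then

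$$\|p^{T+c_0+\tau}-\nu_\tau\|_{TV}\le e^{-cd},\qquad\tau\le\log d. \tag{9}$$

Let $p=p^{T+s}$ and $\nu=\nu_{s-c_0}$. Write $p=(1-\pi)g+\pi p'$ and $\nu=(1-\pi)g+\pi\nu'$, with densities $g,p',\nu'$ and $\pi\le e^{-cd}$.

By (2) and concentration, $\int p^2\le e^{Cd}$, and the second moment of $p$ is at most $Cd$. Since $p'\le p/\pi$, Jensen's inequality and the Gaussian entropy bound give

$$-\tfrac d2\log(C/\pi)\le\mathcal H(p')\le Cd+2\log(1/\pi).$$

The same holds for $\nu'$. The mixture inequality then gives $|\mathcal H(p)-\mathcal H(\nu)|\le e^{-cd}$. The terms $\int p\log f$ and $\int\nu\log\gamma$ also agree within $e^{-cd}$, by (9) and Cauchy-Schwarz. It is thus enough to estimate $\mathcal K(\nu,\gamma)$.

*Polynomial Fisher information.* Let $\mathcal J(\nu_\tau)=\int|\nabla\log(\nu_\tau/\gamma)|^2\nu_\tau$. By de Bruijn's identity and (F2),

$$\mathcal K(\nu,\gamma)=\int_{s-c_0}^{\log d}\mathcal J(\nu_\tau)\,d\tau+O(1/d).$$

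The integrand is nonincreasing and at most $Cd$. A Riemann sum of mesh $d^{-2}$ therefore has error $O(1/d)$.

As in score matching (Hyvärinen, 2005), define

$$\mathcal J_k(\nu_\tau)=\max_v\int\big[2(x\cdot v-\operatorname{div}v)-|v|^2\big]\,\nu_\tau,$$

where $v$ ranges over polynomial vector fields of degree at most $k$. By integration by parts, $\mathcal J-\mathcal J_k$ is the squared $L^2(\nu_\tau)$ distance from $\nabla\log(\nu_\tau/\gamma)$ to these fields.

The law $\nu_\tau$ is that of $\sqrt{1-e^{-2\tau}}\,Y$, where $Y=aX+Z$ and $a^2=(e^{2\tau}-1)^{-1}\le Cd^{\eta-1}$. The score of $Y$ is $a\,\mathbb E[X\mid Y]-Y$. Apply Lemma 1 to each coordinate of $X$, with $k=\lceil2/(1-\eta)\rceil$. This gives

$$0\le\mathcal J(\nu_\tau)-\mathcal J_k(\nu_\tau)\le Cd\,a^{2k+4}\le1/d .$$

*Estimation.* Let $G$ be the Gram matrix under $\nu_\tau$ of the monomials $m_j$ of degree at most $k$, and let $b_i=\big(\int(x_im_j-\partial_im_j)\,\nu_\tau\big)_j$. Then $\mathcal J_k=\sum_ib_i^\top G^{-1}b_i$.

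The law $\nu_\tau$ is a mixture of Gaussians $\mathcal N(z,\varsigma^2I)$ with $\varsigma^2\in[\frac12,1]$, and $|z|\le C\sqrt d$ with probability at least $1/2$. For such $z$, passing from the orthonormal Hermite basis of that Gaussian to the monomial basis has norm at most $d^C$. Hence $G\succeq d^{-C}I$.

All moments of $\nu_\tau$ of order at most $4k$ are bounded by $d^C$. By Chebyshev's inequality and (9), the empirical moments of $d^C$ chains therefore give $\mathcal J_k$ within $1/d$ at all grid times, with probability at least $0.9$. The total error is $O(\log d/d)$. □

## 7 Conclusion

For the Langevin diffusion with the diffuse start (4), the high-dimensional difficulty of the Kullback criterion does not come from the choice of an entropy estimate. In the worst case, every method needs a number of evaluations exponential in the a priori bound, even for almost Gaussian, well-conditioned targets. For the same targets, a Dirac start allows a polynomial-time estimate based on moments.

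These are asymptotic, worst-case statements, and the exponent in (4) has not been optimized. They do not cover random walk Metropolis or adaptive samplers. Theorem 4 requires a potential that is Gaussian on the bulk. Whether a Dirac start makes the convergence time computable in polynomial time on all of $\mathcal V_d(\kappa)$ is left open.

## A Appendix: Controlling the marginals of the perturbed diffusion

We prove Proposition 1. Put $t_*=\log\Lambda$, $t_{\max}=2t_*+\log d$, and $\xi_t=\sqrt2\int_0^te^{-(t-\tau)}dW_\tau$. Let $\Omega_0$ be the event

$$\sup_{t\le t_{\max}}|\xi_t|\le2\sqrt d,\qquad\tfrac12R\sqrt n\le|u^0|,|y^0|\le2R\sqrt n .$$

By (F3), $\mathbb P(\Omega_0^c)\le e^{-cd}$.

**Lemma 2.** *Let $I\preceq\nabla^2U\preceq\kappa I$ on $\mathbb R^n$. On a subinterval of $[0,t_{\max}]$, let $x$ solve $dx=(-\nabla U(x)+F_t)\,dt+\sqrt2\,dW'$, where $W'$ is one block of $W$. Let $z$ be the gradient flow of $U$ with the same initial point. Then $|x_t-z_t|\le\sup|F|+C\sqrt d$ on $\Omega_0$.*

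*Proof.* Let $\xi'$ be the corresponding block of $\xi$. The function $e=x-\xi'-z$ is absolutely continuous, with initial norm at most $2\sqrt d$. It satisfies $\frac d{dt}|e|\le-|e|+|F|+(\kappa+1)|\xi'|$. □

### A.1 The radii, and proof of (i)

Call *free flow* the gradient flow of $\psi_i(|\cdot|)$. It moves along a ray, and its radius solves $\dot r=-\psi_i'(r)$. We have

$$\alpha_2(r-r_c)\le\psi_2'(r)\le\alpha_2r,\qquad\alpha_1(r-r_c)\le\psi_1'(r)\le\min(\alpha_3r,\ \alpha_1r+\alpha_3\rho),$$

and $\psi_1'(r)\ge\alpha_3(r-r_c)$ for $r\le\rho$. We work on $\Omega_0$. By Lemma 2 and (6), each block stays within $L/16+C\sqrt d$ of its free flow.

Since $R\sqrt n\,\Lambda^{-\alpha_2}=L/4$, the free radius of $y$ at time $t_*$ lies in $[L/8,\,L/2+r_c]$. Hence

$$|y^{t_*}|\ge L/20,\qquad|y^t|<L\quad\text{for }t_*\le t\le t_{\max}. \tag{10}$$

Since $R\sqrt n\,\Lambda^{-\alpha_1}=\rho$, the free radius $r_t$ of $u$ satisfies

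$$r_{t_*}\le2\rho+r_c,\qquad r_t+\alpha_3\rho/\alpha_1\ge\tfrac12\rho\,e^{\alpha_1(t_*-t)}.$$

So $r_t\ge\rho$ at time $t_*-C$, and $\dot r\ge-\alpha_3r$ gives $r_{t_*}\ge c\rho$. As $L\ll\rho$, we get $c\rho\le|u^{t_*}|\le C\rho$.

By (10), the perturbation is inactive after $t_*$. Restart the free flows at $t_*$; by Lemma 2 they now stay within $C\sqrt d$ of the process. The free radius of $u$ falls below $\rho$ in bounded time. Thus at time $2t_*-\tau$, for a fixed $\tau\ge0$, both free radii lie between $c\sqrt n\,e^{\tau}$ and $C\sqrt n\,e^{\kappa\tau}$.

Take $T=2t_*-\tau$ for a large enough constant $\tau$. Then, for a constant $A$,

$$2\sqrt n\le|u^T|,\,|y^T|\le\sqrt{An}\qquad\text{on }\Omega_0. \tag{11}$$

Since $\mathbb E|\theta^T|^4\le d^C$, Cauchy-Schwarz on $\Omega_0^c$ proves (E).

### A.2 Decoupling the two blocks

Let $\Omega_1=\Omega_0\cap\{\min_i|u_i^0|\ge C_1Rd^{-3}\}$, so that $\mathbb P(\Omega_1^c)\le Cd^{-2}$. On $\Omega_1$, and for $t\le t_*$, every coordinate of the free flow of $u$ has modulus at least

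$$cC_1\Lambda^{\alpha_3}d^{-3}=cC_1\Lambda^{\alpha_2}d\ge3\ell,$$

provided $C_1$ is large. The process is within less than $\ell$ of this flow. Up to time $t_*$, therefore, $u^t$ keeps its signs $\sigma=\operatorname{sgn}u^0$, and $\chi=1$ near $u^t$.

Define $\tilde\theta=(\tilde u,\tilde y)$ with the same initial point and noise as $\theta$, as follows.

- The block $\tilde u$ is the Langevin diffusion of $\psi_1(|\cdot|)$.
- Until $t_*$, the block $\tilde y$ is the Langevin diffusion of
$$U_e(y)=\psi_2(|y|)-\delta L\,\zeta(|y|/L)\langle e,y\rangle,\qquad e=S_\sigma .$$
After $t_*$ it is that of $\psi_2(|\cdot|)$.
- At time $T$, each block is projected on the centered ball of radius $\sqrt{An}$.

By the preceding paragraph, (10) and (11), we have $\tilde\theta=\theta$ on $\Omega_1$ up to time $t_{\max}$. On $\Omega_0$, both processes have norm at most $C\sqrt d$ during $[T,t_{\max}]$. If $q^s$ denotes the law of $\tilde\theta^{T+s}$, it follows that

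$$\mathcal W^2(p^{T+s},q^s)\le Cd\,\mathbb P(\Omega_1^c)+e^{-cd}\le C/d. \tag{12}$$

Finally, $\int|\nabla\varphi_S|^2f_0\le L^2f_0(|y|\ge L)\le e^{-d^2}$. By (F1) and Pinsker's inequality,

$$\mathcal W(f,f_0)+\|f-f_0\|_{TV}\le e^{-d}. \tag{13}$$

### A.3 Few directions: proof of (ii)

Let $z_t$ be the gradient flow of $U_e$ from $y^0$. It stays within $L/16$ of the free flow, so $L/16\le|z_{t_*}|<L$ on $\Omega_0$. Since $|\dot z|\le\kappa|z|$, it spends a time at least $\kappa^{-1}\log(3/2)$ in the annulus $2L\le|z|\le3L$ before $t_*$.

The cosine $\vartheta=\langle e,z\rangle/|z|$ satisfies

$$\dot\vartheta=\delta L\,\zeta(|z|/L)\,\frac{1-\vartheta^2}{|z|}\ge0 .$$

Hence $\operatorname{artanh}\vartheta$ increases by at least $\delta\log(3/2)/(3\kappa)$. As $y^0$ is independent of $e$, the initial cosine tends to $0$ in probability. Lemma 2 then gives $\langle e,\tilde y^{t_*}\rangle\ge cL$ with probability $1-o(1)$.

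On $\Omega_1$ and after $t_*$, the coordinate $m_t=\langle e,y^t\rangle$ solves

$$dm=-\lambda_tm\,dt+\sqrt2\,d\langle e,W^y\rangle,\qquad\lambda_t=\psi_2'(|y^t|)/|y^t|\in[1,\alpha_2],$$

where the superscript $y$ denotes the second block. The scalar process $\langle e,\xi^y\rangle$ is bounded by $\sqrt{\log d}$ on $[0,t_{\max}]$ with probability $1-o(1)$. Subtracting it from $m$ and solving the resulting linear equation gives

$$m_{T+s}\ge m_{t_*}\exp\Big(-\int_{t_*}^{T+s}\lambda_t\,dt\Big)-C\sqrt{\log d}. \tag{14}$$

The integral over $[t_*,T]$ is at most $\alpha_2\log\Lambda$. After $T$ we use $r_c\ge\sqrt n-n^{1/4}$, which yields

$$\lambda_t\le1+Cn^{-1/4}+C(|y^t|-\sqrt n)_+/\sqrt n .$$

Let $\bar y$ be a stationary diffusion for $\psi_2(|\cdot|)$, driven by the same noise from time $T$. By (F1), $\mathbb E(|\bar y^\tau|-\sqrt n)_+\le1$. Also, with probability $1-o(1)$,

$$|y^{T+\tau}|\le|\bar y^\tau|+C\sqrt n\,e^{-\tau}\qquad\text{for all }\tau\le s.$$

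Markov's inequality then gives $\int_T^{T+s}\lambda_t\,dt\le s+C$ with probability $1-o(1)$. Since $L\Lambda^{-\alpha_2}=4\sqrt n$, inequality (14) becomes

$$m_{T+s}\ge c\sqrt n\,e^{-s}-C\sqrt{\log d}\ge c_2\sqrt B,$$

for $B\ge C\log d$ and a constant $c_2\le1$.

The set $D=\{(u,y):\max_\sigma\langle S_\sigma,y\rangle\ge c_2\sqrt B\}$ thus has probability $1-o(1)$ under $p^{T+s}$. Take $c_1=c_2^2/8$. Concentration under the centered law $f_0$, a union bound and (13) give $f(D)\le2e^{-3c_1B}$. This proves the total variation statement, and

$$\mathcal K(p^{T+s},f)\ge p^{T+s}(D)\log\frac1{f(D)}-\log2\ge c_1B .$$

### A.4 Independent directions: proof of (iii)

*Averaging.* We use a second moment form of the soft covering argument of Wyner (1975). Conditioning on $\sigma$ gives $q^s=2^{-n}\sum_\sigma q_\sigma$, where $q_\sigma$ depends on $S$ only through $S_\sigma$.

Because of the projection at time $T$, inequality (2) for $V_0$ gives $\int q_\sigma^2/f_0\le e^{CB}$. Let $\bar q^s=\mathbb E_Sq^s$. By pairwise independence,

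$$\mathbb E_S\|q^s-\bar q^s\|_1^2\le\mathbb E_S\int\frac{(q^s-\bar q^s)^2}{f_0}\le2^{-n}e^{CB}.$$

This is at most $e^{-cd}$ once $s$ exceeds a constant. Fourth moments are $O(d^2)$, so with probability $1-o(1)$,

$$\mathcal W(q^s,\bar q^s)\le e^{-cd}. \tag{15}$$

Given $\sigma$ and $S$, the blocks $\tilde u$ and $\tilde y$ are independent. Averaging over $S_\sigma$ makes the law of $\tilde y$ rotation invariant and the same for all $\sigma$. Thus $\bar q^s$, like $f_0$, is a product of two rotation invariant laws. It remains to couple their radii.

*The radial diffusions.* After time $T$, the radius of either block solves

$$dr=\Big(-\psi'(r)+\frac{n-1}r\Big)d\tau+\sqrt2\,d\beta_\tau,$$

where $\beta$ is a scalar Brownian motion and $\psi$ is $\psi_1$ or $\psi_2$. Let $\bar r$ be a stationary solution driven by the same $\beta$. Then

$$\frac d{d\tau}(r-\bar r)=-\Big(\frac{\psi'(r)-\psi'(\bar r)}{r-\bar r}+\frac{n-1}{r\bar r}\Big)(r-\bar r). \tag{16}$$

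The difference therefore keeps its sign and decreases at least like $e^{-\tau}$.

By (F1), $\mathbb P(\bar r_\tau>\sqrt n+n^{1/4})\le e^{-c\sqrt n}$. In the stiff case we also have $\mathbb P(\bar r_\tau<r_c)\le e^{-c\sqrt n}$. To see this, note that the stationary potential $\psi(r)-(n-1)\log r$ is $1$-strongly convex. For $0\le x\le n^{1/4}$, its derivative at $r_c+x$ is at most $-n^{1/4}+\kappa(x+1)+1$. Its minimizer thus exceeds $r_c+n^{1/4}/(2\kappa)$.

Call a time *bad* if $\bar r_\tau>\sqrt n+n^{1/4}$ or, in the stiff case, if $\bar r_\tau<r_c$. By Fubini's theorem, Markov's inequality and (11), the following hold outside an event of probability $O(d^{-2})$:

- the bad times in $[0,\log d]$ have total length at most $1$;
- $\bar r_0\le2\sqrt n\le r_0\le\sqrt{An}$.

At times that are not bad, the second term of the rate in (16) is then at least $1-Ce^{-\tau}-Cn^{-1/4}$. The first term is at least $1$. In the stiff case it is at least $\alpha_1$, since $r\ge\bar r\ge r_c$. Hence $|r_s-\bar r_s|\le C\sqrt n\,e^{-\omega s}$.

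On the exceptional event we use $|r_s-\bar r_s|\le\sqrt{An}+\bar r_0$ and the Gaussian tail of $\bar r_0$. Altogether,

$$\mathcal W^2(\bar q^s,f_0)\le Cde^{-2\omega s}+C/d .$$

By (12), (13) and (15), the same bound holds for $\mathcal W^2(p^{T+s},f)$ with probability $1-o(1)$. Apply it at $s-1$, and use (F2) over the last unit of time. This proves (iii). □

## B Polynomial approximation of a conditional mean

We prove Lemma 1. By duality, it suffices to bound $\mathbb E[\phi(X)g(Y)]$ when $\|g(Y)\|_2=1$ and $g(Y)$ is orthogonal to all polynomials in $Y$ of degree at most $k$.

Let $(H_\iota)$ be the orthonormal Hermite polynomials, indexed by multi-indices $\iota$. Put

$$g_\iota(x)=\mathbb E[g(ax+Z)H_\iota(Z)],\qquad M_j^2=\sum_{|\iota|\le j}\mathbb E\,g_\iota(X)^2\le1 .$$

Let $\mathcal E_j$ be the space of polynomials in $Z$ of degree at most $j$ with coefficients in $L^2(X)$. Then $M_j$ is the norm of the projection of $g(Y)$ on $\mathcal E_j$.

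Differentiating the Gaussian density gives $\partial_ig_\iota=a\sqrt{\iota_i+1}\,g_{\iota+e_i}$. The Poincaré inequality therefore yields

$$\sum_{|\iota|\le j}\operatorname{Var}g_\iota(X)\le a^2(j+1)M_{j+1}^2. \tag{17}$$

Let $F\in\mathcal E_j$ with $j\le k$. The map $Q\mapsto\mathbb E_XQ(aX+\cdot)$ preserves leading terms, so it is a bijection of the polynomials of degree at most $j$. Choose $Q$ such that $\mathbb E_XQ(aX+z)=\mathbb E_XF(X,z)$ for all $z$. Then

$$\|Q(Y)\|_2^2\le\|F\|_2^2+a^2\,\mathbb E|\nabla Q(Y)|^2\le\|F\|_2^2+a^2j\,\|Q(Y)\|_2^2 .$$

The first inequality is Poincaré's in $X$. The second follows from the Hermite expansion in $Z$, given $X$. Hence $\|Q(Y)\|_2\le\sqrt2\,\|F\|_2$.

The function $F_0=F-Q(Y)$ belongs to $\mathcal E_j$, has centered coefficients, and has norm at most $3\|F\|_2$. By orthogonality and (17),

$$\mathbb E[Fg(Y)]=\mathbb E[F_0\,g(Y)]\le3a\sqrt{j+1}\,M_{j+1}\|F\|_2 .$$

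Thus $M_j\le3a\sqrt{j+1}\,M_{j+1}$ for $j\le k$, and $M_0\le(3a)^{k+1}\sqrt{(k+1)!}$. Since $\phi(X)\in\mathcal E_0$, the lemma follows. □
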